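# Discounted Infinite-Horizon Single-Item Inventory Control with Quadratic Costs and Integer Orders Is EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Halman, Klabjan, Mostagir, Orlin and Simchi-Levi showed that single-item stochastic inventory control with convex costs has an FPTAS, and that it is #P-hard already for linear costs. We ask whether curvature of the procurement cost makes exact optimization harder than counting. Consider integer orders and i.i.d. demand with a bounded number of values, written in binary. For a suitable fixed pair of quadratic procurement and holding costs, we prove that determining the optimal order is PSPACE-complete when the horizon is written in unary. It is EXPTIME-complete when the horizon is written in binary, or is infinite with discounting. In the last two cases every exact deterministic algorithm needs, in the worst case, time at least a fixed power of the largest demand. With time-varying data, PSPACE-hardness extends to divisible goods with quadratic procurement costs and linear backlog costs.

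## 1 Introduction

In single-item stochastic inventory control, a manager repeatedly observes one stock level, places an order, and meets a random demand. Halman et al. [HKMOS09] give a fully polynomial time approximation scheme (FPTAS) for independent discrete demands and convex costs. Their algorithm handles general convex procurement costs, while their #P-hardness proof uses only linear ones. They observe that in the linear case an optimal policy is a short list of base-stock levels, and they give no comparable description in the convex case.

This raises a question that the FPTAS cannot see. *Does bending the procurement cost change the complexity of the exact problem, or only the shape of the policy?* For a horizon written in unary and an explicit list of price breaks, counting still suffices (Proposition 4.3). Quadratic costs look even more harmless. If orders may be arbitrary real numbers, quadratic procurement and holding costs lead to a linear decision rule in closed form [HMS55]. With integer orders, it seems to remain only to round that rule up or down.

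Our main result is that this choice can encode any exponential-time computation. Fix a rational discount factor $\lambda\in(0,1]$ and a sufficiently large integer $B$, and use in every period the costs

$$c(x)=\frac{x^2}{2},\qquad h(I)=(B-1)\Big(1-\frac{\lambda}{B}\Big)\frac{I^2}{2}.$$

Demands are i.i.d. with at most $2B$ values, and the initial inventory is zero. Determining the optimal first integer order is then

- PSPACE-complete if the horizon is written in unary, which is the setting of the FPTAS;
- EXPTIME-complete if the horizon is written in binary, or if it is infinite and $\lambda<1$.

The second statement comes with an unconditional lower bound: pseudo-polynomial dynamic programming is optimal up to the exponent. In contrast, the stationary discounted problem with linear costs reduces to one newsvendor problem [Vei65]. We also rule out polynomial-size descriptions of optimal policies unless PSPACE $\subseteq$ P/poly. All of these results concern exact optimization. The cost differences involved are tiny, as the FPTAS requires.

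The proof studies the error that rounding causes in the *marginal* cost of inventory. For the costs above, an optimal order divides the deviation from a target level by $B$, and so removes its last base-$B$ digit. Demand writes new leading digits. At most stock levels the marginal cost equals a procurement price and carries no information about the future. At levels next to a rounding tie, it carries the positive or the negative part of the future error. We design the demand so that these operations run an alternating Turing machine.

Section 3 states the problem and Section 4 gives upper bounds. Section 5 shows how to program the rounding error, and Section 6 proves the main theorem. Section 7 treats the optimal cost, the size of policies, and divisible goods.

### Literature review

The approximation framework of [HKMOS09] has been extended to broad classes of scalar dynamic programs [HKLOS14, HN19]. The strongest hardness results we know for convex models with a scalar state and additive noise establish #P-hardness. Besides [HKMOS09], they include energy storage [HNO18] and a continuous problem with quadratic costs and bounded actions [SNSW20, Proposition 5.1]. The generalized base-stock structure under convex procurement costs goes back to Karlin [Kar58]; see [Por02]. Proposition 4.3 is a routine consequence of it.

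Stronger bounds are known for richer models. Multistage stochastic programs are PSPACE-hard when probabilities depend on decisions [DS06]. EXPTIME-completeness is known for the control of queueing networks [PT99], for countdown games [JSL08], and for Markov decision processes with a binary horizon [BKNPS19]. These inputs contain a network or a transition graph in which to build gadgets. Our main construction has one state variable, fixed strictly convex costs, and i.i.d. additive noise.

We borrow several general ideas. Storing a tape in the digits of a number is familiar from dynamical systems [Moo90]. Computing with $\max$, $+$ and $-$ inside value iteration appears in [BKNPS19]. The machines are those of [CKS81], and Section 7.3 starts from quantified subset sum [Tra06].

## 2 Notation

We write $y^+=\max\{y,0\}$, $\operatorname{frac}(y)=y-\lfloor y\rfloor$, and $\nabla f(s)=f(s)-f(s-1)$. A function on $\mathbb Z$ is convex if $\nabla f$ is nondecreasing. Logarithms have base two. Lists may contain repeated entries. Numbers are written in binary unless stated otherwise. Completeness refers to polynomial-time many-one reductions.

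## 3 Problem statement

In period $t=1,\dots,T$ we observe the inventory $I_t\in\mathbb Z$ and order $x_t\in\mathbb Z_+$. Then $I_{t+1}=I_t+x_t-D_t$. The demands $D_t$ are independent nonnegative integers, given by lists of values and rational probabilities. The objective is to minimize

$$\mathbb E\sum_{t=1}^T\lambda^{t-1}\big(c_t(x_t)+h_t(I_{t+1})\big).$$

Let $d^*$ be the largest demand in a period and $D^*$ the largest total demand.

**Assumption 3.1.** *The costs are nonnegative and convex, $c_t$ is nondecreasing, and $h_t$ is minimized at $0$. After multiplication by a given common denominator, the costs are integers that a fixed algorithm evaluates in polynomial time.*

An instance is *stationary quadratic* if the demands are i.i.d., $c_t(x)=x^2/2$, and $h_t(I)=HI^2/2$ for a rational $H>0$. For these instances we allow $T$ in unary, $T$ in binary, or $T=\infty$ with $\lambda<1$. For all other instances $T$ is in unary.

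**Problem: Optimal Order**
**Instance:** *An inventory control instance and a number $X$.*
**Question:** *Is the smallest optimal first order at least $X$?*

It is convenient to use the backlog $s=-I$ as the state. The optimality equations are $G_{T+1}=0$ and

$$Y_t(z)=\mathbb E\big[h_t(-z-D_t)+\lambda G_{t+1}(z+D_t)\big],\qquad G_t(s)=\min_{x\in\mathbb Z_+}\{c_t(x)+Y_t(s-x)\}.\tag{1}$$

Both functions are convex [HKMOS09, Proposition 6.1 and Section 7.3]. We put $w_t=\nabla Y_t$ and $v_t=\nabla G_t$.

For $T=\infty$ we use the following standard fact [BS78, Chapter 9]. If costs are nonnegative and each state has finitely many actions below any cost level, then the finite-horizon values increase to the infinite-horizon value. That value satisfies the optimality equation, whose minimizers are the optimal actions. Here it is finite, because never ordering has finite discounted cost.

## 4 Upper bounds

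At backlog $s$, raising the order from $x$ to $x+1$ changes the expected cost by

$$\nabla c_t(x+1)-w_t(s-x),\tag{2}$$

which is nondecreasing in $x$. The next lemma is a form of the familiar fact that infimal convolution merges sorted lists of slopes.

**Lemma 4.1.** *For all integers $s$ and $x\ge1$,*

$$\min\{w_t(s-x),\nabla c_t(x+1)\}\le v_t(s)\le\max\{w_t(s-x),\nabla c_t(x)\}.$$

*The left inequality also holds for $x=0$.*

*Proof.* Let $x'$ be optimal at $s-1$. If $x'<x$, ordering $x'+1$ at $s$ costs $\nabla c_t(x'+1)\le\nabla c_t(x)$ more. Otherwise, ordering $x'$ at $s$ costs $w_t(s-x')\le w_t(s-x)$ more. This proves the right inequality.

Now let $x'$ be optimal at $s$. If $x'>x$, ordering $x'-1$ at $s-1$ saves at least $\nabla c_t(x+1)$. Otherwise, ordering $x'$ at $s-1$ saves at least $w_t(s-x)$. ∎

**Proposition 4.2.** *Optimal Order is in PSPACE for $T$ in unary. For stationary quadratic instances it is in EXPTIME if $T$ is in binary, or if $T=\infty$ and $\lambda<1$.*

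*Proof.* Let $T$ be finite. Stock above $D^*$ is never consumed, so a smallest optimal order never raises the inventory above $D^*$. Hence only levels $|I|\le|I_1|+D^*$ matter. After clearing denominators, the values in (1) have length polynomial in $T$ and the input size. Depth-first evaluation takes polynomial space for unary $T$. Tabulation takes exponential time for binary $T$.

For the infinite horizon, let $d=\max\{d^*,1\}$. For every finite horizon, backward induction gives

$$w_t(z)\ge H(z-\tfrac12)\ \ (z\ge1),\qquad v_t(s)\ge0\ \ (s\ge1),$$
$$w_t(z)\le H(z+d-\tfrac12)+d\ \ (z\le-d),\qquad v_t(s)\le d\ \ (s\le0).$$

The bounds on $w_t$ follow from those on $v_{t+1}$ by (1). The bounds on $v_t$ follow from Lemma 4.1 with $x=0$ and $x=d$. All four pass to the limit.

Let $S=\max\{|I_1|,\lceil d+d/H+1\rceil\}$. Let $x$ be optimal at a state with $|s|\le S$, and put $z=s-x$. If $z>S-d$, then $x<d$, and (2) gives $H(z-\frac12)\le d$, a contradiction. If $x\ge1$, then (2) gives $w(z+1)>0$, so $z\ge-S$. Thus $-S\le z\le S-d$ in every case.

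Restricting to such orders leaves a discounted Markov decision process on $[-S,S]$ with the same optimal actions. It has exponential size, and linear programming solves it in time polynomial in that size. ∎

**Proposition 4.3.** *Suppose that $T$ is in unary and each $c_t$ is given by a list of linear pieces. Then an optimal policy is described by polynomially many integers of polynomial length. These integers and the optimal cost are computable in polynomial time with a #P oracle.*

*Proof.* In period $t$, consider backlogs of absolute value at most $|I_1|+D^*+t(d^*+1)$. For each slope $p$ of $c_t$, record the least $z$ in this range with $w_t(z)>p$, or $+\infty$ if there is none. These thresholds tell us when (2) is negative, so binary search finds the smallest optimal order.

Suppose the thresholds of all later periods are known. After scaling, $Y_t(z)$ is a sum, over demand sequences, of nonnegative integers computable in polynomial time. It is therefore a #P function. Binary search with the oracle finds the thresholds of period $t$, and we continue backwards. ∎

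## 5 Programs and rounding errors

In this section we show that the rounding error of a stationary quadratic instance can be made to satisfy any recursion of the following kind.

**Definition 5.1.** *A* program *of size $K$ specifies, for each* type *$i\in\{0,\dots,K-1\}$, a constant $e_i\in\{-1,0,1\}$ and lists $A_i^+,A_i^-$ of at most two integers each. A function $\varphi:\mathbb Z\to\mathbb R$* obeys *the program, in base $B$ and with weight $\omega$, if for all types $i$ and all $j\in\mathbb Z$,*

$$\varphi(Bj+3i)=\omega\Big(e_i+\sum_{a\in A_i^+}\max\{\varphi(j+a),0\}+\sum_{a\in A_i^-}\min\{\varphi(j+a),0\}\Big).\tag{3}$$

Fix a program, an integer $B\ge\max\{3K,16\}$, a rational $\lambda\in(0,1]$, and an integer $\sigma$, which will serve as an origin for the backlog. Let $\Lambda$ be an integer that is at least $B$, at least $|\sigma|+1$, and at least $B(|a|+1)$ for every list entry $a$. Let $R$ be the least power of two with $R\ge9\Lambda$. Put

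$$m=B-1,\quad H=m-\frac{\lambda m}{B},\quad \varepsilon=\frac1{4B},\quad \omega=\lambda\varepsilon,\quad k=4R,\quad \kappa=k-\tfrac12 .$$

Our instance is stationary quadratic, with this $H$ and with demand $D=k+\xi$. The variable $\xi$ has the following outcomes.

- For each $i$ and each $a\in A_i^+$, it equals $Ba-3i$ with probability $\varepsilon$.
- For each $i$ and each $a\in A_i^-$, it equals $Ba-3i-1$ with probability $\varepsilon$.
- Call $\rho$ *spare* if $\rho=3i+2$ for a type $i$, or if $3K\le\rho<B$. For each spare $\rho$, it equals $B\eta-\rho$ with probability $\pi_\rho$.

Here $\pi_\rho=1/B$ for $\rho\ge3K$. With type indices taken modulo $K$, the other spare probabilities are

$$\pi_{3i+2}=\frac3B-\varepsilon\big(|A_i^-|+|A_{i+1}^+|+e_{i+1}-e_i\big).$$

The variable $\eta$ is drawn independently and takes at most two consecutive integer values, so its mean determines it. That mean affects $\mathbb E\xi$ but not $\xi\bmod B$. Define the $B$-periodic function $b$ by

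$$\lambda b(q)=H(\sigma-\tfrac12)-(1-\lambda)\kappa+m\,\mathbb E\xi+\lambda\,\mathbb E\operatorname{frac}\Big(\frac{q+\xi}{B}\Big).\tag{4}$$

We choose $\mathbb E\eta$ to solve the linear equation $b(0)=\varepsilon e_0$.

**Lemma 5.2.** *This defines a distribution with at most $2B$ values, all satisfying $|\xi|\le R$. Each residue class modulo $B$ has probability at most $4/B$. Moreover, $|b|\le2/B$ and $b(3i)=\varepsilon e_i$ for every type $i$.*

*Proof.* We have $3/(2B)\le\pi_{3i+2}\le7/(2B)$, and the probabilities sum to $1$ by telescoping. The bound on residue classes follows. There are at most $4K+2(B-2K)=2B$ values. The spare outcomes have total probability at least $1-4K\varepsilon\ge2/3$, so the equation for $\mathbb E\eta$ is solvable.

By (4), $|\mathbb E\xi|\le4R/15+\Lambda$. With $\eta$ replaced by $0$, every outcome has absolute value at most $\Lambda$. Hence $B|\mathbb E\eta|\le\frac32(4R/15+2\Lambda)$. Every spare outcome therefore has absolute value at most $2R/5+3\Lambda+2B\le R$.

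Next, $b(q)-b(q-1)=1/B-\Pr[B\mid q+\xi]$. Starting from $b(0)=\varepsilon e_0$, this gives successively

$$b(3i)=\varepsilon e_i,\quad b(3i+1)=\frac1B+\varepsilon(e_i-|A_i^-|),\quad b(3i+2)=-\frac1B+\varepsilon(|A_{i+1}^+|+e_{i+1}),$$

and $b(\rho)=b(3K-1)$ for $3K\le\rho<B$. All these values lie in $[-2/B,2/B]$. ∎

Write the backlog before ordering as $\sigma+s$, and the backlog after ordering as $\sigma-k+q$. The order is then $k+s-q$, and the next value of $s$ is $q+\xi$. Define the errors

$$\varphi_t(q)=w_t(\sigma-k+q)-\kappa-mq,\qquad \psi_t(s)=v_t(\sigma+s)-\kappa-s+\lfloor s/B\rfloor .$$

Note that $s-\lfloor s/B\rfloor=ms/B+\operatorname{frac}(s/B)$ and $H+\lambda m/B=m$. Taking differences in (1) therefore gives

$$\varphi_t(q)=\lambda\big(b(q)+\mathbb E\,\psi_{t+1}(q+\xi)\big).\tag{5}$$

For a function $f$ on $\mathbb Z$, let

$$\chi_f(s)=\begin{cases}\max\{f(q),0\}&\text{if } s=Bq,\\ \min\{f(q),0\}&\text{if } s=Bq-1,\\ 0&\text{if } s\not\equiv0,-1\pmod B.\end{cases}$$

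We write $\|f\|_R=\max_{|q|\le R}|f(q)|$.

**Lemma 5.3.** *Let $\|\varphi_t\|_R\le e$ for an integer $e$ with $1\le e\le8R$, and let $|s|\le2R$. Then*

$$\Big\lfloor\frac sB\Big\rfloor-\Big\lfloor\frac{s+e}B\Big\rfloor\le\psi_t(s)\le\Big\lfloor\frac sB\Big\rfloor-\Big\lfloor\frac{s-e}B\Big\rfloor.\tag{6}$$

*If $e=1$, then $\psi_t(s)=\chi_{\varphi_t}(s)$.*

*Proof.* For $|q|\le R$, the order $x=k+s-q$ is positive and $\nabla c(x)=\kappa+s-q$. Lemma 4.1 gives

$$\min\{mq+\varphi_t(q),\,s-q+1\}\le v_t(\sigma+s)-\kappa\le\max\{mq+\varphi_t(q),\,s-q\}.\tag{7}$$

For $q=\lfloor(s-e)/B\rfloor$ we have $mq+e\le s-q$, which yields the upper bound in (6). For $q=\lfloor(s+e)/B\rfloor+1$ we have $mq-e\ge s-q+1$, which yields the lower bound. Both choices satisfy $|q|\le10R/B+1\le R$.

Now let $e=1$. If $s\not\equiv0,-1\pmod B$, then (6) gives $\psi_t(s)=0$.

If $s=Bq$, then (6) gives $\psi_t(s)\ge0$, and (7) gives $\varphi_t(q)\le\psi_t(s)\le\max\{\varphi_t(q),0\}$.

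If $s=Bq-1$, then (6) gives $\psi_t(s)\le0$, and (7) gives $\min\{\varphi_t(q),0\}\le\psi_t(s)\le\varphi_t(q)$. ∎

**Theorem 5.4.** *There is a function $\varphi$ that obeys the program and has the following property. Let $B|q|\le\Lambda$ and $|\varphi(q)|>2^{10-T}\Lambda$, where the right side means $0$ if $T=\infty$ and $\lambda<1$. Then the unique optimal first order at backlog $\sigma+Bq-1$ is*

$$k+mq\quad\text{if }\varphi(q)>0,\qquad\qquad k+mq-1\quad\text{if }\varphi(q)<0 .$$

*Proof.* On bounded functions on $\mathbb Z$, define

$$(\mathcal Tf)(q)=\lambda\big(b(q)+\mathbb E\chi_f(q+\xi)\big).$$

Only two residue classes of $\xi$ contribute to the expectation. Hence $\mathcal T$ is a contraction in the supremum norm, with factor at most $8/B\le1/2$. The same holds for $\|\cdot\|_R$, since the values of $\mathcal Tf$ on $[-R,R]$ involve only values of $f$ on $[-R,R]$. Let $\varphi$ be the fixed point. It satisfies $|\varphi|\le4/B\le1/4$.

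At the point $Bj+3i$, the contributing outcomes of $\xi$ are exactly those created by $A_i^+$ and $A_i^-$. Since $b(3i)=\varepsilon e_i$, the equation $\varphi=\mathcal T\varphi$ at this point is (3).

Let $T$ be finite. The hypothesis implies $T>\log(8R)$, because $R<18\Lambda$. From (5) and $v_{T+1}=0$ we get $\|\varphi_T\|_R\le k+2R+1\le8R$.

Suppose that $\|\varphi_{t+1}\|_R\le e$, with $e$ as in Lemma 5.3. Up to sign, each bound in (6) counts the multiples of $B$ among $e$ consecutive integers. At $s=q+\xi$ the expected count is at most $4e/B$. Thus (5) gives

$$\|\varphi_t\|_R\le\frac2B+\frac{4e}B\le\frac e2 .$$

It follows that $\|\varphi_t\|_R\le1$ for all $t\le t_0:=T-\log(8R)$. For $t<t_0$, Lemma 5.3 then gives $\varphi_t=\mathcal T\varphi_{t+1}$ on $[-R,R]$. Consequently,

$$\|\varphi_1-\varphi\|_R\le2\cdot2^{-(t_0-1)}=32R\,2^{-T}\le2^{10-T}\Lambda .$$

For the infinite horizon, passing to the limit gives $\varphi_1=\varphi$ on $[-R,R]$. In either case, $\varphi_1(q)$ is nonzero and has the sign of $\varphi(q)$.

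At backlog $\sigma+Bq-1$, the increment (2) at the orders $k+mq-2$, $k+mq-1$ and $k+mq$ equals, respectively,

$$-B-\varphi_1(q+1)<0,\qquad-\varphi_1(q),\qquad B-\varphi_1(q-1)>0 .$$

The conclusion follows by convexity. ∎

**Remark.** The two orders in Theorem 5.4 are the two roundings of the linear decision rule. Take $T=\infty$ and allow all real orders. Substituting a quadratic into (1) gives $w(\sigma-k+q)=\kappa+mq+\mu$. Here $\mu=\lambda(\bar b+\mu/B)$, where $\bar b$ is the mean of $b$ over a period, so $|\mu|\le3/B$. The optimal real order at backlog $\sigma+Bq-1$ is $k+mq-\frac12+\mu/B$.

## 6 Hardness result

### 6.1 Preliminaries

An *alternating queue machine* has an alphabet $\{0,\dots,g-1\}$ and a finite set $\mathcal S$ of states. Each state is existential, universal, accepting or rejecting. A configuration is $C=(p;y_0\dots y_{L-1})$. If $p$ is existential or universal, the pair $(p,y_0)$ determines two moves $(p_l,\gamma_l)$, $l=0,1$. They lead to the successors

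$$C_l=(p_l;\,y_1\dots y_{L-1}\gamma_l).$$

An existential configuration accepts if some successor accepts, and a universal one accepts if both do.

**Proposition 6.1.** *Each of the following is decided by a fixed alternating queue machine. On inputs of length $n$, the initial configuration is computable in polynomial time, its length $L$ depends only on $n$, and every path halts within $\tau$ steps.*

1. *A PSPACE-complete language, with $L$ and $\tau$ polynomial in $n$.*
2. *An EXPTIME-complete language that is not decidable in deterministic time $O(2^n)$, with $L=O(n)$ and $\tau=2^{O(n)}$.*

*Proof.* By [CKS81], alternating polynomial time equals PSPACE, and alternating linear space equals $\mathrm{DTIME}(2^{O(n)})$. The latter class contains an EXPTIME-complete language, by padding. It also contains a language outside time $O(2^n)$, by the time hierarchy theorem. For part 2 take their disjoint union. A step counter makes every path halt.

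A queue machine simulates one step of a one-tape alternating machine by a bounded number of rotations of its queue. It marks the head position and the end of the tape, and it keeps one cell in its finite control to carry out left moves. This slows the computation by a factor $O(L)$. ∎

### 6.2 Reduction

Fix a machine and a length $L$. A program cannot subtract, so we represent each configuration twice, once for each sign $\nu\in\{+1,-1\}$.

Number the pairs $(p,\nu)$ by $\langle p,\nu\rangle\in\{0,\dots,2|\mathcal S|-1\}$. Put $K_0=2g|\mathcal S|$ and $K=3K_0$, and let $B\ge\max\{3K,16\}$. The *code* of $C$ with sign $\nu$ is

$$[C,\nu]=3g\langle p,\nu\rangle+3\sum_{r=0}^{L-1}y_rB^{2r}.$$

Let $i=g\langle p,\nu\rangle+y_0$, so that $i<K_0$. Let $j=3\sum_{r\ge1}y_rB^{2r-2}$. Then

$$[C,\nu]=B^2j+3i,\qquad [C_l,\nu']=j+a_{l,\nu'},\quad\text{where }\ a_{l,\nu'}=3g\langle p_l,\nu'\rangle+3\gamma_lB^{2L-2}.\tag{8}$$

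The numbers $a_{l,\nu'}$ depend on $C$ only through $i$.

For each $i<K_0$ we define the three types $i$, $i'=i+K_0$ and $i''=i+2K_0$. Unspecified constants are $0$, and unspecified lists are empty. If $p$ is accepting, set $e_i=\nu$. If $p$ is rejecting, set $e_i=-\nu$. Otherwise:

1. Set $A_{i'}^+=A_{i'}^-=(a_{0,\nu})$.
2. Set $A_{i''}^+=A_{i''}^-=(a_{1,\nu},\,a_{0,-\nu})$.
3. Put $3i'$ in both $A_i^+$ and $A_i^-$.
4. Put $3i''$ in $A_i^+$ if $p$ is existential and $\nu=+1$, or if $p$ is universal and $\nu=-1$. In the other two cases put it in $A_i^-$.

### 6.3 Analysis

**Lemma 6.2.** *Let $\varphi$ obey this program with weight $\omega\in(0,1)$. Suppose that every path from $C$ halts within $\tau$ steps. Then $|\varphi([C,+1])|\ge\omega^{2\tau+1}$, and $\varphi([C,+1])>0$ if and only if $C$ accepts.*

*Proof.* Define $V(C)=\omega$ in an accepting state and $V(C)=-\omega$ in a rejecting state. Define $V(C)=\omega^2\max_lV(C_l)$ in an existential state and $V(C)=\omega^2\min_lV(C_l)$ in a universal state. By induction, $V(C)$ has the stated sign and magnitude. It remains to show that $\varphi([C,\nu])=\nu V(C)$.

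For halting states this is (3). For the other states, (3), (8) and the induction hypothesis give

$$\varphi(Bj+3i')=\omega\nu V(C_0),\qquad\varphi(Bj+3i'')=\omega\nu\big(V(C_1)-V(C_0)\big).$$

Now apply (3) at $B(Bj)+3i$. If $3i''\in A_i^+$, the result is $\omega^2\max_l\nu V(C_l)$. If $3i''\in A_i^-$, it is $\omega^2\min_l\nu V(C_l)$. By rule 4, it equals $\nu V(C)$ in all four cases. ∎

**Theorem 6.3.** *There is a constant $B_0$ such that the following holds for every fixed integer $B\ge B_0$ and every fixed rational $\lambda\in(0,1]$. Restrict Optimal Order to stationary quadratic instances with $H=(B-1)(1-\lambda/B)$, with $I_1=0$, and with at most $2B$ demand values. Then the problem is*

1. *PSPACE-complete for $T$ in unary;*
2. *EXPTIME-complete for $T$ in binary;*
3. *EXPTIME-complete for $T=\infty$, provided that $\lambda<1$.*

*In cases 2 and 3 there is $\delta>0$ such that no deterministic Turing machine solves the problem in time $(d^*)^\delta$ times a polynomial in the input size.*

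*Proof.* Membership is Proposition 4.2. Let $B_0$ be at least $16$, and at least $3K$ for both machines of Proposition 6.1. Use the first machine in case 1 and the second in cases 2 and 3.

Given an input word, let $C$ be the initial configuration and put

$$q^*=[C,+1],\qquad\sigma=1-Bq^*,\qquad\Lambda=B^{2L}.$$

All codes and list entries lie in $[0,B^{2L-1})$, so $\Lambda$ meets the requirements of Section 5. Build the instance of that section, which takes polynomial time. The backlog $\sigma+Bq^*-1$ is zero.

In cases 1 and 2, choose $T=O(L+\tau)$ with $2^{10-T}\Lambda<\omega^{2\tau+1}$. This horizon is polynomial in case 1 and has $O(n)$ bits in case 2. By Theorem 5.4 and Lemma 6.2, in all three cases the optimal first order is at least $X=k+mq^*$ exactly when the word is accepted.

In cases 2 and 3 we have $d^*\le5R\le90B^{2L}\le2^{\alpha n}$ for a constant $\alpha$. An algorithm with $\delta=1/(2\alpha)$ would decide the second language in time $O(2^n)$, which is impossible. ∎

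## 7 Extensions

### 7.1 The optimal cost

**Corollary 7.1.** *For the costs and demands of Theorem 6.3, with $T$ in unary and $I_1\in\{0,-1\}$, computing the optimal cost is PSPACE-hard under polynomial-time Turing reductions.*

*Proof.* In the instance just constructed, Lemma 5.3 gives

$$G_1(1)-G_1(0)=v_1(\sigma+Bq^*)=\kappa+mq^*+\varphi_1(q^*)^+.$$

Two evaluations therefore reveal whether $\varphi_1(q^*)>0$. ∎

### 7.2 The size of optimal policies

Call a first-period rule *optimal* if it returns an optimal order at every inventory level $|I|\le d^*$. The next result applies even if unlimited time is spent on finding the rule.

**Corollary 7.2.** *Consider the costs and demands of Theorem 6.3. For $T$ in unary, all instances have optimal first-period rules computed by polynomial-size Boolean circuits if and only if PSPACE $\subseteq$ P/poly. For $T=\infty$ and $\lambda<1$, the same holds with EXPTIME in place of PSPACE.*

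*Proof.* The "if" directions follow from Proposition 4.2 and binary search. For the converses, repeat the reduction with $\sigma=0$. The demand and the horizon now depend only on the length $n$. One rule, evaluated at the levels $I=1-B[C,+1]$, decides all words of that length. These levels satisfy $|I|\le\Lambda\le d^*$. ∎

### 7.3 Divisible goods and linear backlog costs

Theorem 6.3 depends on integrality. We now show that with time-varying data, neither integrality nor curvature of the holding cost is needed for PSPACE-hardness. Symbols from Sections 5 and 6 are reused below with new meanings. We pass through the following problem.

**Problem: Rectified subset sum**
**Instance:** *Positive integers $a_1,\dots,a_n$, bits $\theta_1,\dots,\theta_n$, and an integer $j^*$.*
**Question:** *Is $u_n(j^*)\ge1$, where $u_0$ is the indicator of $\{0\}$ and*

$$u_k(j)=\big(u_{k-1}(j)+u_{k-1}(j-a_k)-\theta_k\big)^+\,?$$

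**Lemma 7.3.** *Rectified subset sum is PSPACE-hard.*

*Proof.* Deciding a statement $\sum_{i=1}^{\ell} b_ix_i=b$ with quantified bits $x_i$ and nonnegative integer data is PSPACE-complete [Tra06]. Number the variables from the innermost quantifier outwards. Let $f_0$ be the indicator of $\{0\}$. Let $f_i(j)$ be the disjunction or the conjunction of $f_{i-1}(j)$ and $f_{i-1}(j-b_i)$, according to the quantifier of $x_i$. The answer is $f_\ell(b)$. Fix a power of two $W>b+\sum b_i$.

We build the instance in *rounds*. Suppose that the numbers chosen so far sum to $S$ and produce a function $u$, which is supported in $[0,S]$. Take at most four nonempty lists $\mathcal A_1,\mathcal A_2,\dots$ of at most six integers each. Put

$$M=1+S+W+\sum_l\sum_{a\in\mathcal A_l}|a|,\qquad o_l=7^lM .$$

Append the numbers $o_l-a$, for all $l$ and all $a\in\mathcal A_l$. Give the last one bit $1$ and the others bit $0$. The new function $u'$ satisfies

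$$u'(o_l+j)=\Big(\sum_{a\in\mathcal A_l}u(j+a)-1\Big)^+\qquad(|j|\le W).\tag{9}$$

To see this, note that steps with bit $0$ are linear. A selection of $n_r$ appended numbers from each list $r$ can contribute at $o_l+j$ only if $\sum_rn_r7^r=7^l$. Since $n_r\le6$, such a selection consists of a single number from list $l$.

Start with the numbers $1,2,\dots,W/2$ and bits $0$, which produce the indicator of $[0,W-1]$. One round, with lists $(0,W-1)$ and $(-1,-1,W,W)$, displays $f_0$ and $1-f_0$ at known offsets for $|j|\le W$.

Suppose that $f_{i-1}$ and $1-f_{i-1}$ are displayed. By (9), one round with two-element lists displays the indicators of the four possible values of $(f_{i-1}(j),f_{i-1}(j-b_i))$. A second round lists each appropriate indicator twice, and displays $f_i$ and $1-f_i$. They are correct for $|j|\le W-b_1-\dots-b_i$.

Each round multiplies $S+W$ by at most a constant, so the construction is polynomial. Take $j^*$ to be $b$ plus the offset of $f_\ell$. ∎

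**Theorem 7.4.** *Let $\lambda=1$, $I_1=0$, $c_t(x)=\alpha_tx^2+\beta_tx$ and $h_t(I)=\rho_t(-I)^+$, where $\alpha_t>0$ and $\beta_t,\rho_t\ge0$ are part of the input. Let the demands be independent, with at most three values each. Then Optimal Order is PSPACE-hard for orders in $\mathbb R_+$, and PSPACE-complete for orders in $\mathbb Z_+$.*

*Proof.* We first use real orders and rational demands. The marginal cost will be close to a staircase, with the values $u_k(j)$ stored at its corners.

*The instance.* Given an instance of rectified subset sum, put

$$S_k=a_1+\dots+a_k,\quad J=|j^*|+S_n+1,\quad Q=4^{n+3},\quad p=Q^{-2},$$
$$\delta_k=p^k/2,\quad\gamma_k=2Q^k,\quad\Gamma_k=\gamma_0+\dots+\gamma_k,\quad P_k=1+\Gamma_k .$$

Let $N$ be the least power of two with $N\ge4J(n+2)$.

The last $\log N$ periods have procurement cost $x^2+2Nx$. Their demands are $0$ or $2^i$ with equal probability, for $0\le i<\log N$. The final period has backlog rate $2N$, and the others have rate $0$. Nothing is ordered in these periods, and their total demand is uniform on $\{0,\dots,N-1\}$.

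The preceding periods, counted backwards, are *stages* $0,\dots,n$, so that stage $n$ is period $1$. Stage $k$ has procurement cost $x^2/(2\gamma_k)$. Stage $0$ has backlog rate $0$. Its demand is $N+6J$ plus $0$, $2$ or $N+1$, with probabilities $\frac14,\frac14,\frac12$.

Put $C_0=N$, and for $k\ge1$ put

$$r_k=\theta_k\delta_{k-1}/2,\qquad C_k=C_{k-1}+r_k+4J(1-2p)-pa_k,\qquad d_k=\gamma_k(C_k+2J).$$

Stage $k$ has backlog rate $r_k$. Its demand is $d_k$, $d_k-a_kP_{k-1}$ or $d_k+4JP_{k-1}$, with probabilities $p$, $p$ and $1-2p$. These values are at least $\gamma_kN$, since $C_k\ge N$ and $P_{k-1}\le\gamma_k$. All numbers have polynomial length.

Index $Y$ and $G$ by stage. Each $Y_k$ is convex and nondecreasing, so the constraint $x\ge0$ is redundant and $G_k$ is a Moreau envelope [Mor65]. Thus $G_k'$ is nondecreasing and $1/\gamma_k$-Lipschitz, the optimal order at $s$ is $\gamma_kG_k'(s)$, and

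$$G_k'(z+\gamma_kw)=w\quad\text{for every }w\in\partial Y_k(z).\tag{10}$$

*The invariant.* Let $F_k(s)=G_k'(s-2JP_k)-C_k$. Define the staircase

$$Z_k(s)=j+\min\{1,(s-jP_k)/\Gamma_k\}\qquad(jP_k\le s\le(j+1)P_k,\ j\in\mathbb Z).$$

It satisfies $Z_k(z+\gamma_kZ_{k-1}(z))=Z_{k-1}(z)$. Put $e_k=8\cdot4^k/Q$, which is at most $1/8$. We claim:

(a) $|F_k(jP_k)-j-\delta_ku_k(j)|\le\delta_ke_k$ for all integers $|j|\le J-S_k$;

(b) $F_k=Z_k$ on $[(2J+1+S_k)P_k,\ (N-2-4Jk)P_k]$.

For $k=0$, use the coordinate $\zeta=z+2N+6J$. The slope of $Y_0$ is $0$ for $\zeta<-N$. It jumps by $1$ at each integer of $[-N,N-2]$, except that it jumps by $3/2$ at $-1$ and by $1/2$ at $0$. By (10), $F_0(\zeta+2y)=y$ whenever $N+y$ is a subgradient at $\zeta$. This gives (b). For (a), take $\zeta=y=j$ when $j\ne0$, and take $(\zeta,y)=(-1,\frac12)$ when $j=0$.

Now let $k\ge1$, and write $P=P_{k-1}$ and $\Gamma=\Gamma_{k-1}$. Let $\tilde F$ equal $F_{k-1}-r_k$ to the left of $2JP$, and $F_{k-1}$ to the right. Away from the kinks, the function $\Phi(z)=Y_k'(z-d_k-2JP)-C_k$ is

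$$\Phi(z)=p\tilde F(z)+p\big(\tilde F(z-a_kP)+a_k\big)+(1-2p)\big(\tilde F(z+4JP)-4J\big).\tag{11}$$

Equation (10) becomes $F_k(z+\gamma_k\Phi(z))=\Phi(z)$. On $[(2J+1+S_k)P,\,(N-2-4Jk)P]$, the induction hypothesis gives $\Phi=Z_{k-1}$. This proves (b).

For (a), let $f(\zeta)=\Phi(jP+\zeta)-j$ for $-1\le\zeta\le\Gamma$. The first two arguments in (11) lie to the left of $2JP$. The third lies in $[3JP,5JP]$, where (b) holds for $k-1$, so the last parenthesis equals $j+\zeta^+/\Gamma$. Hence $f$ is continuous and nondecreasing, and

- $f$ is $2p/\gamma_{k-1}$-Lipschitz on $[-1,0]$;
- $f(\zeta)\ge f(0)+\zeta/(2\Gamma)$ on $[0,\Gamma]$;
- $f(0)$ is within $2\delta_ke_{k-1}$ of $\delta_k\big(u_{k-1}(j)+u_{k-1}(j-a_k)-\theta_k\big)$.

Since $u_{k-1}\le2^{k-1}$, we have $|f(0)|\le\delta_k(2^k+1)\le1/\gamma_k$.

Any root of $\zeta+\gamma_kf(\zeta)=0$ gives $F_k(jP_k)=j+f(\zeta)$. If $f(0)\ge0$, there is a root in $[-\gamma_kf(0),0]$, and it satisfies $|f(\zeta)-f(0)|\le2f(0)/Q$. If $f(0)<0$, there is a root in $[0,2\Gamma|f(0)|]$, and it satisfies $|f(\zeta)|=\zeta/\gamma_k\le4|f(0)|/Q$. In both cases $f(\zeta)$ is within $4|f(0)|/Q$ of $f(0)^+$. The error in (a) is therefore at most

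$$\delta_k\big(2e_{k-1}+4(2^k+1)/Q\big)\le\delta_ke_k .$$

*The first order.* Lower all demands of stage $n$ by $(2J-j^*)P_n$. This amount is at most $6J\gamma_n$, so they remain nonnegative. The optimal order at zero inventory is now $x^*=\gamma_n(C_n+F_n(j^*P_n))$. Put $X=\gamma_n(C_n+j^*+\delta_n/2)$. By (a), $|x^*-X|\ge3\gamma_n\delta_n/8$, and $x^*>X$ exactly when $u_n(j^*)\ge1$.

*Integer orders.* Let $U$ be the sum of the backlog rates. Every cost-to-go is $U$-Lipschitz. Restrict orders to multiples of a rational $\Delta$ that divides $X$ and all demand values. In (1), rounding an order down loses at most $U\Delta$ per period. By strong convexity, every optimal restricted first order $x$ therefore satisfies $(x-x^*)^2\le2\gamma_nTU\Delta$.

A value of $\Delta$ with polynomial length makes $|x-x^*|<\gamma_n\delta_n/4$. Taking $\Delta$ as the unit makes the demands integral, and proves hardness in both models. Membership for integer orders is Proposition 4.2. ∎

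## 8 Conclusions and Future Research

With a unary horizon, linear and quadratic procurement costs admit the same FPTAS, yet their exact problems differ in complexity unless $\mathrm P^{\#\mathrm P}=\mathrm{PSPACE}$. In the stationary discounted model with integer orders, the difference between linear and quadratic costs is unconditional.

Theorem 6.3 uses cost ratios for which the linear decision rule contracts deviations by exactly $1/B$, and we have not tried to make $B_0$ small. We do not know whether the theorem holds for every fixed ratio, for example for $c(x)=x^2$ and $h(I)=I^2$. We also do not know whether Theorem 7.4 holds with stationary data.

## References

[BKNPS19] N. Balaji, S. Kiefer, P. Novotný, G.A. Pérez, and M. Shirmohammadi. On the complexity of value iteration. In *Proceedings of ICALP*, 2019. arXiv:1807.04920.

[BS78] D.P. Bertsekas and S.E. Shreve. *Stochastic Optimal Control: The Discrete Time Case*. Academic Press, 1978.

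[CKS81] A.K. Chandra, D.C. Kozen, and L.J. Stockmeyer. Alternation. *Journal of the ACM*, 28:114–133, 1981.

[DS06] M. Dyer and L. Stougie. Computational complexity of stochastic programming problems. *Mathematical Programming*, 106:423–432, 2006.

[HKLOS14] N. Halman, D. Klabjan, C.-L. Li, J. Orlin, and D. Simchi-Levi. Fully polynomial time approximation schemes for stochastic dynamic programs. *SIAM Journal on Discrete Mathematics*, 28:1725–1796, 2014.

[HKMOS09] N. Halman, D. Klabjan, M. Mostagir, J. Orlin, and D. Simchi-Levi. A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand. *Mathematics of Operations Research*, 34:674–685, 2009.

[HMS55] C.C. Holt, F. Modigliani, and H.A. Simon. A linear decision rule for production and employment scheduling. *Management Science*, 2:1–30, 1955.

[HN19] N. Halman and G. Nannicini. Toward breaking the curse of dimensionality: an FPTAS for stochastic dynamic programs with multidimensional actions and scalar states. *SIAM Journal on Optimization*, 29:1131–1163, 2019.

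[HNO18] N. Halman, G. Nannicini, and J. Orlin. On the complexity of energy storage problems. *Discrete Optimization*, 28:31–53, 2018.

[JSL08] M. Jurdziński, J. Sproston, and F. Laroussinie. Model checking probabilistic timed automata with one or two clocks. *Logical Methods in Computer Science*, 4(3), 2008.

[Kar58] S. Karlin. Optimal inventory policy for the Arrow–Harris–Marschak dynamic model. In *Studies in the Mathematical Theory of Inventory and Production*. Stanford University Press, 1958.

[Moo90] C. Moore. Unpredictability and undecidability in dynamical systems. *Physical Review Letters*, 64:2354–2357, 1990.

[Mor65] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93:273–299, 1965.

[Por02] E.L. Porteus. *Foundations of Stochastic Inventory Theory*. Stanford University Press, 2002.

[PT99] C.H. Papadimitriou and J.N. Tsitsiklis. The complexity of optimal queuing network control. *Mathematics of Operations Research*, 24:293–305, 1999.

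[SNSW20] D. Sutter, G. Nannicini, T. Sutter, and S. Woerner. Quantum speedups for convex dynamic programming. arXiv:2011.11654, 2020.

[Tra06] S. Travers. The complexity of membership problems for circuits over sets of integers. *Theoretical Computer Science*, 369:211–229, 2006.

[Vei65] A.F. Veinott, Jr. Optimal policy for a multi-product, dynamic, nonstationary inventory problem. *Management Science*, 12:206–222, 1965.
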